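\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\theoremstyle{change}
\newtheorem{lemma}{Lemma:}[section]
\newtheorem{proposition}[lemma]{Proposition:}
\newtheorem{theorem}[lemma]{Theorem:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[lemma]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Da Silva--Kawan Formula for Invariance Entropy\footnote{\emph{Mathematics Subject Classification}: 93C15, 37D20, 37C60}}
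\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva and Kawan identified the invariance entropy of a compact, uniformly hyperbolic chain control set of a smooth control-affine system with the least growth rate of the unstable determinant. They assume that the set has nonempty interior, that the Lie algebra rank condition holds there, and that each control function has exactly one complete trajectory in the set. The initial states form a compact subset of positive volume of the associated control set. We give a short elementary proof under the same assumptions. The upper bound comes from varying finitely many switching times, and the lower bound from a one-step estimate for Lipschitz graphs.
\end{abstract}

{\small {\bf Keywords:} Invariance entropy; Chain control sets; Uniform hyperbolicity; Switching times; Lipschitz graphs}

\section{Introduction}

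The invariance entropy $h_{\inv}(K,Q)$ of Colonius and Kawan \cite{CKa} is the exponential growth rate of the number of control functions needed to keep all states of $K$ inside $Q$ for a long time. Like the feedback entropy of Nair, Evans, Mareels and Moran \cite{Nea}, it describes a critical data rate; see \cite{Ka3} for the general theory. The main theorem of Da Silva and Kawan \cite[Thm.~5.7]{DSK} computes it in the following situation. The system is smooth and control-affine, with a compact convex control range that has interior points. The set $Q$ is a compact, uniformly hyperbolic chain control set, and the Lie algebra rank condition holds on $\inner Q\neq\emptyset$. Each control function $u$ has exactly one complete trajectory in $Q$, with initial point $x(u)$. Then $Q$ is the closure of a control set $D$, and every compact $K\subset D$ of positive volume satisfies
\begin{equation*}
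  h_{\inv}(K,Q)=\inf_{u}\limsup_{\tau\to\infty}\frac1\tau\log\left|\det(\rmd\varphi_{\tau,u})|_{E^+_{u,x(u)}}\right|,
\end{equation*}
where $\varphi$ is the transition map and $E^+$ the unstable bundle.

In \cite{DSK}, the upper bound starts from an estimate of Kawan \cite{Ka1} for periodic trajectories with controllable linearization. To apply it, the authors use Coron's theorem on universally regular controls \cite{Cor}, several approximation arguments, a shadowing lemma and the Morse spectrum. Their lower bound rests on a skew-product version of the Bowen--Ruelle volume lemma \cite{BRu}. Later work gives conditions for the existence and uniqueness of $x(u)$ \cite{Ka4}, and treats partially hyperbolic sets \cite{KDS} and discrete time \cite{Ka5}. The last two papers again rely on volume lemmas, and we know of no other proof of the formula.

The proof given here needs none of these tools. We linearize the system over a single long time $T$. Each of the two bounds then loses a constant that does not depend on $T$, and this loss disappears after division by $T$. Apart from calculus and measure theory, we only quote the basic continuity properties of control-affine systems. We do not reprove the other results of \cite{DSK}, such as the upper bound for non-hyperbolic control sets.

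Section \ref{sec_upper} contains the upper bound. As in \cite{Nea,Ka1}, we cover a small neighborhood of a point by cells and assign one control to each cell. The main change is that the correction is made by moving $d=\dim M$ switching times. The classical construction of Krener \cite{Kre} shows that these times move the state in all directions, so no controllable linearization is required. The duration of a control is allowed to vary slightly, an idea related to the time changes in \cite{DSK}.

Section \ref{sec_lower} contains the lower bound. Following \cite{Ka2,DSK}, we bound the volume of the set of states that one control keeps in $Q$. Slicing such a set into graphs over the unstable space is a standard device, see Ma\~n\'e \cite{Man}, and volume estimates with small exponential errors also appear in \cite{KDS}. Here we can afford a factor $2^{\dim E^+}$ in every step, so that a Lipschitz estimate replaces the control of distortion.

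In Section \ref{sec_formula}, we splice one periodic control function for each $T$ and use it to show that both bounds tend to the asserted value.

\section{Preliminaries}

\subsection{Notation}

Throughout, $M$ is a connected Riemannian manifold of dimension $d\geq1$, with distance $\varrho$, volume $\vol$, exponential maps $\exp_x$ and norm $|\cdot|$ on tangent vectors. The inverse $\exp_x^{-1}$ is the local one near $x$. We denote the flow of a vector field $X$ by $\rme^{tX}$, and put $\N=\{1,2,\ldots\}$. Equalities between control functions are meant almost everywhere.

\subsection{Control-Affine Systems}\label{subsec_setting}

Let $U\subset\R^m$ be compact and convex with $\inner U\neq\emptyset$, and let $\UC$ consist of the measurable functions $\R\to U$. We study the system
\begin{equation*}
  \dot x(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\qquad u\in\UC,
\end{equation*}
on $M$, with $C^\infty$-vector fields $f_i$. As in \cite{DSK}, its solutions $\varphi(t,x,u)=\varphi_{t,u}(x)$ are assumed to exist for all $t\in\R$. We use the following standard facts (see \cite{CKl} and \cite[Thm.~1.1]{Ka3}). In the weak$^*$-topology, $\UC$ is compact and metrizable, and the shift $\theta_tu=u(\cdot+t)$ is a continuous flow. Each $\varphi_{t,u}$ is a diffeomorphism, and both $\varphi_{t,u}(x)$ and $(\rmd\varphi_{t,u})_x$ are continuous in $(t,x,u)$.

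Put $\OC^+(x)=\{\varphi(t,x,u):t\geq0,\ u\in\UC\}$. A \emph{control set} is a set $D$ that is maximal with the property that every $x\in D$ has a forward trajectory in $D$ and satisfies $D\subset\cl\OC^+(x)$. An \emph{$(\ep,\tau)$-chain} is a sequence of points $x_0,\ldots,x_n$, $n\geq1$, such that $\varrho(\varphi(t_j,x_j,v_j),x_{j+1})<\ep$ for suitable $t_j\geq\tau$ and $v_j\in\UC$. A \emph{chain control set} is a set $Q$ that is maximal with the following two properties: each of its points lies on a complete trajectory in $Q$, and for all $\ep,\tau>0$ there is an $(\ep,\tau)$-chain from any of its points to any other.

A compact chain control set $Q$, with lift $\QC=\{(u,x):\varphi(\R,x,u)\subset Q\}$, is \emph{uniformly hyperbolic} if there is a continuous splitting $T_xM=E^+_{u,x}\oplus E^-_{u,x}$ over $\QC$, invariant under the maps $(\rmd\varphi_{t,u})_x$, and there are $c,\lambda>0$ with
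\begin{equation*}
  |(\rmd\varphi_{t,u})_xz^+|\geq c\,\rme^{\lambda t}|z^+|,\qquad |(\rmd\varphi_{t,u})_xz^-|\leq c^{-1}\rme^{-\lambda t}|z^-|
\end{equation*}
for all $t\geq0$, $(u,x)\in\QC$ and $z^\pm\in E^\pm_{u,x}$.

For compact $K\subset Q$, let $r_{\inv}(\tau,K,Q)$ be the least cardinality of a set of controls that contains, for each $x\in K$, some $u$ with $\varphi([0,\tau],x,u)\subset Q$. The \emph{invariance entropy} is
\begin{equation*}
  h_{\inv}(K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log r_{\inv}(\tau,K,Q).
\end{equation*}

{\bf Standing assumptions.} From now on, $Q$ is a compact, uniformly hyperbolic chain control set with nonempty interior, and:
\begin{enumerate}
\item[(a)] The Lie algebra generated by $f_0,\ldots,f_m$ has rank $d$ at each point of $\inner Q$.
\item[(b)] Every $u\in\UC$ admits exactly one point $x(u)$ with $(u,x(u))\in\QC$.
\end{enumerate}
The map $x(\cdot):\UC\to Q$ is onto. It is continuous, since its graph $\QC$ is compact, and it satisfies $x(\theta_tu)=\varphi(t,x(u),u)$. We put
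\begin{equation*}
  D:=\{x\in Q: Q\subset\cl\OC^+(x)\}.
\end{equation*}
Lemma \ref{lem_D} will confirm that this is the control set with closure $Q$.

Abbreviate $E_u^\pm:=E^\pm_{u,x(u)}$ and $A_{t,u}:=(\rmd\varphi_{t,u})_{x(u)}$. As $\UC$ is connected, $k:=\dim E^+_u$ is constant. Define
\begin{equation*}
  a_t(u):=\log\left|\det A_{t,u}|_{E^+_u}\right|,\qquad \mu_t:=\min_{u\in\UC}a_t(u).
\end{equation*}
The function $a$ is continuous, and $a_{t+s}(u)=a_t(u)+a_s(\theta_tu)$. Let $\vol^\pm$ be the Lebesgue measure of the Euclidean space $E^\pm_u$. In dimension zero, this is the counting measure and determinants equal $1$. Decompose $z\in T_{x(u)}M$ as $z^++z^-$ with $z^\pm\in E_u^\pm$, and put
\begin{equation*}
  \|z\|:=\max\{|z^+|,|z^-|\},\qquad B_u(r):=\{z\in T_{x(u)}M:\|z\|\leq r\}.
\end{equation*}
By compactness, $\|\cdot\|$ and $|\cdot|$ are equivalent, uniformly in $u$. Finally, fix $T_0\geq2$ such that
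\begin{equation}\label{eq_hyp}
  |A_{T,u}z^+|\geq2|z^+|,\qquad |A_{T,u}z^-|\leq\tfrac12|z^-|\qquad\mbox{for all } T\geq T_0,\ u\in\UC,\ z\in T_{x(u)}M.
\end{equation}

\subsection{Extension and Locality}

The next two lemmas are variants of observations in the proof of \cite[Thm.~4.8]{DSK}.

\begin{lemma}\label{lem_extend}
If $y\in Q$ and $\varphi(\tau,y,u)\in Q$ with $\tau\geq0$, then $y=x(v)$ for some $v\in\UC$ with $v=u$ on $[0,\tau]$. In particular, $\varphi([0,\tau],y,u)\subset Q$.
\end{lemma}

\begin{proof}
Change $u$ outside $[0,\tau]$ to a control $v$ with $\varphi(t,y,v)\in Q$ for $t\leq0$ and for $t\geq\tau$. Each point of $Q':=Q\cup\varphi(\R,y,v)$ lies on a complete trajectory in $Q'$ that is in $Q$ for all large $|t|$. Hence, $Q'$ inherits from $Q$ the existence of chains between any two points. Maximality gives $Q'=Q$.
\end{proof}

\begin{lemma}\label{lem_local}
Let $g$ be a continuous map from $\UC$ to a metric space, and let $\ep>0$. Then there is $R\in\N$ such that $\dist(g(u),g(v))<\ep$ whenever $u=v$ on $[-R,R]$.
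\end{lemma}

\begin{proof}
The pairs $(u,v)$ with $u=v$ on $[-R,R]$ and $\dist(g(u),g(v))\geq\ep$ form a compact set. These sets decrease with $R$ and have empty intersection, so one of them is empty.
\end{proof}

\section{An Upper Bound from Switching Times}\label{sec_upper}

\subsection{Krener's Construction}

Let $\FC:=\{f_0+\sum_i\omega_if_i:\omega\in U\}$. For $X_1,\ldots,X_d\in\FC$, consider the smooth map
\begin{equation*}
  G(s,y):=\rme^{s_dX_d}\circ\cdots\circ\rme^{s_1X_1}(y),\qquad (s,y)\in\R^d\times M.
\end{equation*}
If all $s_j$ are positive, then $G(s,y)$ is the point reached from $y$ by a piecewise constant control $v_s$ of duration $|s|_1=s_1+\cdots+s_d$. The following lemma and its proof are due to Krener \cite{Kre}.

\begin{lemma}\label{lem_krener}
For each $p_0\in\inner Q$ there are $X_1,\ldots,X_d\in\FC$ and $s^*\in(0,1/d)^d$ such that $G(s^*,p_0)\in\inner Q$ and $\partial_sG(s^*,p_0)$ is invertible.
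\end{lemma}

\begin{proof}
Suppose that $j<d$ and that $G_j(s_1,\ldots,s_j):=\rme^{s_jX_j}\circ\cdots\circ\rme^{s_1X_1}(p_0)$ embeds a nonempty open subset of $(0,1/d)^j$ as a submanifold $N\subset\inner Q$. For $j=0$, take $N=\{p_0\}$. Since $\inner U\neq\emptyset$, the linear span of $\FC$ contains $f_0,\ldots,f_m$. If all fields in $\FC$ were tangent to $N$, their brackets would be tangent as well, contrary to (a). So some $X_{j+1}\in\FC$ is not tangent to $N$ at some point $G_j(s)$. Then $G_{j+1}$ has rank $j+1$ at $(s,0)$, and hence at $(s,t)$ for small $t>0$. Restricting $G_{j+1}$ to a small neighborhood of $(s,t)$ completes the induction step.
\end{proof}

\subsection{The Upper Bound}

\begin{proposition}\label{prop_upper}
Under the standing assumptions, there are $u^*\in\UC$ and $R\in\N$ with the following property. If $T\geq T_0$ and $u\in\UC$ is $T$-periodic with $u=u^*$ on $[-R,R]$, then every compact $K\subset D$ satisfies
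\begin{equation*}
  h_{\inv}(K,Q)\leq\frac{a_T(u)+k\log5}{T-1}.
\end{equation*}
\end{proposition}

\begin{proof}
We proceed in four steps.

\emph{Step 1.} We choose $u^*$ and $R$. Fix $p_0\in\inner Q$, take $G$ and $s^*$ from Lemma \ref{lem_krener}, and put $\sigma:=|s^*|_1<1$. Lemma \ref{lem_extend} gives $u^*$ with $x(u^*)=p_0$ and $u^*=v_{s^*}$ on $[0,\sigma]$. The set $W$ of all $y\in\inner Q$ for which $\partial_sG(s^*,y)$ is invertible is an open neighborhood of $p_0$. By Lemma \ref{lem_local}, there is $R\in\N$ such that $u=u^*$ on $[-R,R]$ implies $x(u)\in W$.

Now let $T$ and $u$ be as in the statement, and put $p:=x(u)\in W$. Since $\theta_Tu=u$, the point $p$ is fixed by $\varphi_{T,u}$, and $A:=A_{T,u}$ preserves $E_u^\pm$.

\emph{Step 2.} We cover the image of $B_u(1)$ under $A$. Let $B^+$ be the closed unit ball of $E^+_u$, and let $\Gamma$ be a maximal subset of $AB^+$ whose points have mutual distances $>1/2$. The balls of radius $1/4$ in $E_u^+$ around these points are disjoint. By \eqref{eq_hyp} we have $B^+\subset AB^+$, so these balls lie in $\frac54AB^+$. Comparing volumes, we find
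\begin{equation*}
  \#\Gamma\leq5^k\rme^{a_T(u)}.
\end{equation*}
Maximality of $\Gamma$ and the second inequality in \eqref{eq_hyp} show that
\begin{equation}\label{eq_cover}
  \mbox{for each } z\in B_u(1) \mbox{ there is } \gamma\in\Gamma \mbox{ with } \|Az-\gamma\|\leq\tfrac12.
\end{equation}

\emph{Step 3.} We realize the translations by $-\gamma$ through switching times. Put
\begin{equation*}
  \Phi(s,y):=\varphi_{T-\sigma,\theta_\sigma u}(G(s,y)).
\end{equation*}
For $s\in(0,\infty)^d$, this is the point reached from $y$ by applying first $v_s$ and then $u|_{[\sigma,T]}$. We call this control the \emph{block} of $s$. Its duration exceeds $T-1$. The map $\Phi$ is $C^1$, with $\Phi(s^*,\cdot)=\varphi_{T,u}$, and $L:=\partial_s\Phi(s^*,p)$ is invertible because $p\in W$. For $\gamma\in\Gamma$ and $r>0$, let $s_\gamma:=s^*-rL^{-1}\gamma$. As $r\to0$,
\begin{equation*}
  \exp_p^{-1}\Phi\big(s_\gamma,\exp_p(rz)\big)=r(Az-\gamma)+o(r),
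\end{equation*}
uniformly in $z\in B_u(1)$ and $\gamma\in\Gamma$. Fix $r$ so small that all $s_\gamma$ have positive entries, the neighborhood $P:=\exp_pB_u(r)$ of $p$ lies in $Q$, and the error term has norm $\|\cdot\|$ at most $r/2$. By \eqref{eq_cover}, each point of $P$ is steered back into $P$ by the block of some $s_\gamma$.

\emph{Step 4.} We count controls. By the definition of $D$, each point of $K$ can be steered into $\inner P$. By compactness, finitely many controls of finite duration, say $\ell$, suffice for this. Follow each of them by all sequences of $n$ blocks from Step 3. Every $x\in K$ is steered into $P\subset Q$ by one of the resulting controls, in time at least $n(T-1)$. By Lemma \ref{lem_extend}, it stays in $Q$ on the way. Hence
\begin{equation*}
  r_{\inv}(\tau,K,Q)\leq\ell\,(\#\Gamma)^n\qquad\mbox{for }\tau\leq n(T-1),
\end{equation*}
and therefore $h_{\inv}(K,Q)\leq(\log\#\Gamma)/(T-1)$.
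\end{proof}

\section{A Lower Bound from Lipschitz Graphs}\label{sec_lower}

\subsection{A One-Step Estimate}

Call a compact set $S\subset T_{x(u)}M$ an \emph{unstable graph} if
\begin{equation*}
  |z^--w^-|\leq|z^+-w^+|\qquad\mbox{for all } z,w\in S,
\end{equation*}
and write $S^+:=\{z^+:z\in S\}$. No further regularity of $S$ or $S^+$ is required.

\begin{lemma}\label{lem_graph}
For each $T\geq T_0$ there is $\delta>0$ such that, for all $u\in\UC$, the map
\begin{equation*}
  \psi_u:=\exp_{x(\theta_Tu)}^{-1}\circ\,\varphi_{T,u}\circ\exp_{x(u)}
\end{equation*}
is defined on $B_u(\delta)$ and sends every unstable graph $S\subset B_u(\delta)$ to an unstable graph with
\begin{equation*}
  \vol^+(S^+)\leq2^k\rme^{-a_T(u)}\vol^+\big(\psi_u(S)^+\big).
\end{equation*}
\end{lemma}

\begin{proof}
The derivative $(\rmd\psi_u)_z$ is continuous in $(u,z)$ and equals $A:=A_{T,u}$ at $z=0$. As $\UC$ is compact, there is $\delta>0$ such that, for all $u$, the map $\psi_u$ is defined on the convex set $B_u(\delta)$ and $\psi_u-A$ has Lipschitz constant at most $1/2$ there with respect to $\|\cdot\|$.

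Given $z,w\in S$, put $\xi:=z-w$ and $\eta:=\psi_u(z)-\psi_u(w)$. Then $\|\xi\|=|\xi^+|$, so $|\eta^\pm-A\xi^\pm|\leq\frac12|\xi^+|$. Together with \eqref{eq_hyp}, this gives
\begin{equation*}
  |\eta^-|\leq\tfrac12|\xi^-|+\tfrac12|\xi^+|\leq|\xi^+|\leq\tfrac12|A\xi^+|\leq|A\xi^+|-\tfrac12|\xi^+|\leq|\eta^+|.
\end{equation*}
Thus $\psi_u(S)$ is an unstable graph. The same chain contains the inequality $|A\xi^+|\leq2|\eta^+|$. Hence $\psi_u(z)^+\mapsto Az^+$ is a well-defined $2$-Lipschitz map from $\psi_u(S)^+$ onto $AS^+$. Such a map increases $k$-dimensional Lebesgue measure by a factor of at most $2^k$, and $\vol^+(AS^+)=\rme^{a_T(u)}\vol^+(S^+)$.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{prop_lower}
Under the standing assumptions, every compact $K\subset Q$ of positive volume and every $T\geq T_0$ satisfy
\begin{equation*}
  h_{\inv}(K,Q)\geq\frac{\mu_T-k\log2}{T}.
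\end{equation*}
\end{proposition}

\begin{proof}
We proceed in two steps.

\emph{Step 1.} We confine trajectories to the balls of Lemma \ref{lem_graph}. Take $\delta$ from that lemma. Choose $\ep>0$ such that, for all $u\in\UC$, the map $\exp_{x(u)}^{-1}$ sends the $\ep$-ball around $x(u)$ into $B_u(\delta)$. Lemma \ref{lem_local}, applied to $x(\cdot)$ and $\ep$, yields a number $R$. For $n\in\N$ and $u\in\UC$, put $\tau:=nT+2R$ and consider the compact set
\begin{equation*}
  Y:=\{y\in M:\varphi([0,\tau],y,u)\subset Q\}.
\end{equation*}
Let $t_j:=R+jT$ and $w_j:=\theta_{t_j}u$ for $0\leq j\leq n$. By Lemma \ref{lem_extend}, each $y\in Y$ equals $x(v)$ for some $v$ with $v=u$ on $[0,\tau]$. Then $\theta_{t_j}v=w_j$ on $[-R,R]$, so the point $\varphi(t_j,y,u)=x(\theta_{t_j}v)$ is $\ep$-close to $x(w_j)$. Consequently,
\begin{equation*}
  Z_j:=\exp_{x(w_j)}^{-1}\varphi_{t_j,u}(Y)\subset B_{w_j}(\delta),\qquad\mbox{and}\qquad \psi_{w_j}(Z_j)=Z_{j+1}\ \mbox{ for } j<n.
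\end{equation*}

\emph{Step 2.} We estimate the volume of $Y$. Put $q:=2^k\rme^{-\mu_T}$. The constants $C_i$ below do not depend on $u$ or $n$. Each slice $S=\{z\in Z_0:z^-=\mathrm{const}\}$ is an unstable graph. Applying Lemma \ref{lem_graph} $n$ times gives $\vol^+(S^+)\leq C_1q^n$, where $C_1$ is the volume of a $k$-dimensional ball of radius $\delta$. By Fubini's theorem,
\begin{equation*}
  (\vol^+\otimes\vol^-)(Z_0)\leq C_2q^n.
\end{equation*}
The set $Y$ is the image of $Z_0$ under $\varphi_{R,u}^{-1}\circ\exp_{x(w_0)}$. By compactness, the Jacobian of this map on $B_{w_0}(\delta)$ is bounded uniformly in $u$. Thus $\vol(Y)\leq C_3q^n$.

The number $r_{\inv}(\tau,K,Q)$ is the least number of such sets $Y$ needed to cover $K$. Therefore
\begin{equation*}
  r_{\inv}(nT+2R,K,Q)\geq\frac{\vol(K)}{C_3}\,q^{-n},
\end{equation*}
and $n\to\infty$ gives $h_{\inv}(K,Q)\geq-(\log q)/T$.
\end{proof}

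\section{The Entropy Formula}\label{sec_formula}

\subsection{The Associated Control Set}

It is known that $Q$ is the closure of a control set; see \cite{CDu} and \cite[Prop.~4.7]{DSK}. This fact is not used in the estimates, but it belongs to the statement of the theorem, so we include a proof.

\begin{lemma}\label{lem_D}
The set $D$ is the unique control set with closure $Q$.
\end{lemma}

\begin{proof}
Let $W_1,W_2$ be nonempty and relatively open in $Q$, and pick $w_i\in\UC$ with $x(w_i)\in W_i$. Choose $u$ such that $u=w_1$ and $\theta_{2R}u=w_2$ on $[-R,R]$. For large $R$, Lemma \ref{lem_local} shows that the trajectory of $x(u)$ under $u$ leads from $W_1$ to $W_2$ in time $2R\geq1$.

For $p\in\inner Q$, Lemma \ref{lem_krener} provides a nonempty open set $W_1\subset\OC^+(p)\cap Q$. So $p$ can be steered into any $W_2$, in time at least $1$. It follows that
\begin{equation*}
  D=\{x\in Q:\OC^+(x)\cap\inner Q\neq\emptyset\}\supset\inner Q.
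\end{equation*}
Taking $W_2=\inner Q$ and $W_1$ arbitrary, we see that $\cl D=Q$. Moreover, each $x\in D$ has a trajectory that visits $\inner Q$ at arbitrarily large times. By Lemma \ref{lem_extend}, this trajectory stays in $Q$, and hence in $D$. The inclusion $D\subset\cl\OC^+(x)$ holds by definition.

For maximality, suppose that $D'\supset D$ satisfies $D'\subset\cl\OC^+(x)$ for all $x\in D'$, and let $y\in D'$. Some control steers a neighborhood $V$ of $y$ into $\inner Q$. For $p\in\inner Q$, the point $y$ is a limit of points of $V\cap\OC^+(p)$, and these lie in $Q$ by Lemma \ref{lem_extend}. Hence $y\in Q$, and then $y\in D$. Finally, any control set with closure $Q$ is contained in $D$ by the definition of $D$, and so equals $D$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm_main}
{\rm(Da Silva and Kawan)} Consider a smooth control-affine system as in Subsection \ref{subsec_setting}. Let $Q$ be a compact, uniformly hyperbolic chain control set with nonempty interior that satisfies (a) and (b), and let $D$ be the control set with closure $Q$. Then, for every compact $K\subset D$ of positive volume,
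\begin{equation*}
  h_{\inv}(K,Q)=\inf_{(u,x)\in\QC}\limsup_{\tau\to\infty}\frac1\tau\log\left|\det(\rmd\varphi_{\tau,u})|_{E^+_{u,x}}\right|.
\end{equation*}
\end{theorem}

\begin{proof}
The right-hand side equals $\Lambda:=\inf_{u\in\UC}\limsup_{\tau\to\infty}a_\tau(u)/\tau$. Take $u^*$ and $R$ from Proposition \ref{prop_upper}. For each integer $T>\max\{T_0,2R\}$, choose $w_T\in\UC$ with $a_T(w_T)=\mu_T$. Let $u_T$ be the $T$-periodic control that equals $u^*$ on $[-R,R]$ and $w_T$ on $[R,T-R]$. Propositions \ref{prop_lower} and \ref{prop_upper} give
\begin{equation}\label{eq_sandwich}
  \frac{\mu_T-k\log2}{T}\leq h_{\inv}(K,Q)\leq\frac{a_T(u_T)+k\log5}{T-1}.
\end{equation}

Given $\ep>0$, apply Lemma \ref{lem_local} to $g=a_1$ to obtain a number $R'$. In the sum
\begin{equation*}
  a_T(u_T)-\mu_T=\sum_{j=0}^{T-1}\big(a_1(\theta_ju_T)-a_1(\theta_jw_T)\big),
\end{equation*}
the terms with $R+R'\leq j\leq T-R-R'$ have modulus less than $\ep$. There are at most $2(R+R')$ other terms, each of modulus at most $2\max|a_1|$. Hence $a_T(u_T)=\mu_T+o(T)$.

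Since $u_T$ is $T$-periodic, $a_\tau(u_T)/\tau\to a_T(u_T)/T$ as $\tau\to\infty$. Thus
\begin{equation*}
  \Lambda\leq\frac{a_T(u_T)}{T}=\frac{\mu_T}{T}+o(1).
\end{equation*}
On the other hand, $\mu_T\leq a_T(u)$ for all $u$, so $\limsup_{T\to\infty}\mu_T/T\leq\Lambda$. Therefore $\mu_T/T$ and $a_T(u_T)/T$ both converge to $\Lambda$, and so do both sides of \eqref{eq_sandwich}.
\end{proof}

\begin{remark}
The introduction of \cite{DSK} abbreviates the left-hand side as $h_{\inv}(Q)$, while the theorem there assumes $K\subset D$, as we do. This restriction cannot be dropped. Consider $\dot x_1=x_1+u$, $\dot x_2=2x_2+u$ with $U=[-1,1]$. Each $u$ has exactly one bounded trajectory, with initial point
\begin{equation*}
  x(u)=-\int_0^\infty(\rme^{-t},\rme^{-2t})\,u(t)\,\rmd t.
\end{equation*}
Splicing controls gives chains between any two points of $Q:=x(\UC)$. No larger set has chains for all $\ep,\tau$, since $\dist(\varphi(t,y,u),Q)\geq\rme^t\dist(y,Q)$ for $t\geq0$. So $Q$ is a chain control set, and it satisfies the standing assumptions with $\Lambda=3$.

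For $s>0$, the functional $\rme^{-s}x_1-x_2$ is maximal on $Q$ at $x(u)$ exactly when $u=1$ on $(0,s)$ and $u=-1$ on $(s,\infty)$. By Lemma \ref{lem_extend}, any control that keeps this point in $Q$ on $[0,\tau]$ agrees with $u$ there. Different $s\in(0,\tau)$ thus require different controls, and $h_{\inv}(Q,Q)=\infty$.
\end{remark}

\end{document}
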